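# Finding the Missing Band: Unsupervised Halfspace Learning without Symmetry or Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band of mass at least $\epsilon$ is deleted from an unknown logconcave distribution on $\mathbb R^d$, and the task is to recover it to Total Variation (TV) distance $\delta$ from unlabeled samples. Cao and Vempala solved this with $O(d^6\epsilon^{-318}\delta^{-2})$ samples for affine images of a product of identical *symmetric* factors. We remove the symmetry assumption and keep the running time polynomial in $d$, $1/\epsilon$ and $1/\delta$. In their setting we need $\tilde O(d^3/\epsilon^4+d/(\epsilon\delta))$ samples. If the mass of the band is below an absolute constant, $\tilde O(d^2/\epsilon^2+d/\epsilon^4+d/(\epsilon\delta))$ samples suffice, with or without symmetry.

We then remove the product assumption. For every fixed $\epsilon$, a band in any direction of *any* logconcave distribution can be learned in polynomial time. This part uses the recent proof of the KLS conjecture. For statistical query algorithms, we show that the exponent of $d$ must then grow with $1/\epsilon$, and that the term $d^2/\epsilon^2$ above is nearly optimal.

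## 1 Introduction

Linear classifiers are easy to learn from labeled data. If an empty band separates the two classes, the unlabeled points already determine the boundary, but an algorithm still has to find the direction in which the band is visible. Cao and Vempala [CV23] found it in polynomial time when the hidden coordinates are independent copies of one symmetric logconcave variable. They asked whether more general distributions can be handled, and whether the sample complexity might be linear in $d$ and $1/\epsilon$. We study both questions: *which logconcave distributions allow a halfspace to be learned without labels, and at what cost?*

**Definition 1 (Logconcave Distribution with $\epsilon$-Margin).** Let $\mu$ be a logconcave probability density on $\mathbb R^d$, $d\ge2$, and let $S=\{x:a<\langle u,x\rangle<b\}$. Suppose that $S$ and the two halfspaces on either side of it each have $\mu$-mass at least $\epsilon$. Then $P=\mu(\cdot\mid S^c)$ is a *logconcave distribution with $\epsilon$-margin*. We write $p=\mu(S)$ and $w=1-p$.

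We call $P$ an *affine product distribution* if, in some affine coordinates, $\mu=q^{\otimes d}$ with $q$ isotropic and $u=e_1$. The model of [CV23] is the case of symmetric $q$.

**Problem.** Given $\epsilon,\delta$ and samples from $P$, output a band $\tilde S$ with $d_{TV}(\mu(\cdot\mid\tilde S^c),P)\le\delta$. We also require the normals of $S$ and $\tilde S$ to be within angle $\delta$ when $P$ is in isotropic position. This angle is the quantity bounded in [CV23].

Our algorithms succeed with probability $0.99$. The same proofs give $1-\xi$ at the cost of a factor $\mathrm{poly}(1/\xi)$. The notation $\tilde O$ hides powers of $\log(d/(\epsilon\delta))$. We treat eigenvector computations and linear programs as exact.

### 1.1 Results and techniques

The algorithms have three stages.

1. Make the data isotropic.
2. Use low-degree moments to obtain a classifier with small error.
3. Label fresh points with it, and fit the band by linear programming.

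**Theorem 1 (Main).** *There are absolute constants $p_0>0$ and $C$ such that every affine product distribution with $\epsilon$-margin can be learned in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$ from $\tilde O(N+d/(\epsilon\delta))$ samples, where*

- *(a) $N=d^2/\epsilon^2+d/\epsilon^4$ if $p\le p_0$;*
- *(b) $N=d^3/\epsilon^4$ if $q$ is symmetric;*
- *(c) $N=(d/\epsilon)^C$ in all cases.*

The proof in [CV23] covers case (b) only, with $O(d^6\epsilon^{-318}\delta^{-2})$ samples.

Let $\tilde q$ be $q$ conditioned on the complement of $(a,b)$, let $\sigma^2$ be its variance, and let $\hat q$ be its standardization. We do not try to tell $\hat q$ from $q$ by their moments. It is enough that *one of them* differs from a Gaussian. If $\hat q$ has a large cumulant, then $u$ is a component of the cumulant tensor. If only $q$ does, then $u$ is the direction in which that tensor is smallest. Write $\kappa_j$ for the $j$-th cumulant and put $\Gamma_j=\max(|\kappa_j(q)|,|\kappa_j(\hat q)|)$.

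**Lemma 1 (Cumulant Gap).** *There are absolute constants $p_0\in(0,1/2)$, $c>0$ and $j_0\ge6$ such that, for every isotropic logconcave $q$ and every interval of mass $p\in(0,1)$:*

- *(a) if $p\le p_0$, then $\max(\Gamma_3,\Gamma_4)\ge cp$;*
- *(b) if $p>p_0$ and $q$ is symmetric, then $\max_{3\le j\le6}\Gamma_j\ge c$;*
- *(c) if $p>p_0$, then $\max_{3\le j\le j_0}\Gamma_j\ge c$.*

Without independence, we search for a polynomial with large variance and small gradient. Each side of the band satisfies a Poincaré inequality, so such a polynomial is almost constant on each side and reveals the labels.

**Theorem 2 (Arbitrary Logconcave Distribution).** *Every logconcave distribution with $\epsilon$-margin can be learned with time and sample complexity $(kd)^{O(k)}\mathrm{poly}(1/\delta)$, where $k=\exp(O(\epsilon^{-2}\log(1/\epsilon)))$. If the standardized marginal $X$ of $\mu$ along $u$ satisfies $\mathbb Ee^{X^2/K^2}\le2$, then $k=O(K^2\epsilon^{-2}\log^2(1/\epsilon))$ suffices.*

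Our last result limits how far these bounds can be improved by statistical query (SQ) algorithms. The oracle $\mathrm{VSTAT}(n)$ of [FGRVX17] models $n$ samples. Given $f:\mathbb R^d\to[0,1]$, it returns $e=\mathbb E_Pf$ up to error $\max(1/n,\sqrt{e(1-e)/n})$.

**Theorem 3 (SQ Lower Bounds).** *Fix $\beta\in(0,1/2)$, and let $\epsilon$ be small and $d$ large. Finding the normal to within angle $1/10$ with probability $1/2$ takes $\exp(\Omega(d^{2\beta}))/n$ queries to $\mathrm{VSTAT}(n)$ in each of these cases:*

- *(a) $\mu$ is Gaussian, $p=\epsilon$, and $n\le cd^{2-4\beta}/\epsilon^2$;*
- *(b) $\mu$ is logconcave with $K=O(1)$, and $n\le cd^{(1/2-\beta)\lfloor c\epsilon^{-1/6}\rfloor}$.*

So for SQ algorithms, a sample complexity linear in $d$ is impossible even in the model of [CV23]. Likewise, the exponent in Theorem 2 must be at least a power of $1/\epsilon$.

### 1.2 Related Work

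The closest work is [CV23]. We take from it the model, the selection of a candidate by its widest gap, and the idea of counting sign changes, which we use in Lemma 1(b).

Algorithms for Non-Gaussian Component Analysis [TV18, DH22] and Independent Component Analysis [AY23] assume a moment gap. In our setting the gap has to be proved, and it may be absent in the very direction we want. Our tensor routine combines known devices: Good's formula for cumulants [Goo75], Gaussian contractions [MSS16], and projection followed by random slicing and power iteration [AY23]. Auddy and Yuan [AY23] also identified $d^2$ as the sample threshold of low-degree algorithms for ICA. A related problem, learning a Gaussian truncated to a halfspace, is solved in [LSSW26].

Earlier results on logconcave mixtures require well-separated means [KSV08], or well-separated means or covariances [BX26]. The two sides of a thin band need have neither. Minimizing an empirical Rayleigh quotient is the principle behind spectral clustering, and [PBLRS20] uses it to estimate Poincaré constants. Degrees exponential in $\mathrm{poly}(1/\epsilon)$ also arise in *supervised* agnostic learning under logconcave distributions [KKMS08]; see [DKM26] for recent progress there.

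Theorem 3 follows the hidden-direction method of [DKS17], including their idea of matching moments by a polynomial correction. The additional requirement here is that the corrected density stay logconcave.

## 2 Warm-up: Recovering the Band from a Classifier

We first assume that a classifier $y:\mathbb R^d\to\{\pm1\}$ is given. Its *error* is the $P$-probability that it disagrees with the side of the band, up to swapping the labels.

Throughout, $c$ and $C$ are positive absolute constants, $\epsilon$ is below a small absolute constant (without loss of generality), and $\ell=\ln(1/\epsilon)$. The two sides of $P$ are logconcave distributions $P_\pm$, with weights $\pi_\pm\ge\epsilon/w$ and means $m_\pm$. Our algorithms are affine equivariant, so in the analysis we may take $\mu$ isotropic and $u=e_1$.

### 2.1 Algorithm

For a triple $(v,s,t)$, the *loss* of a point $x$ is $(\langle v,x\rangle-s)_+$ if its label is $-1$, and $(t-\langle v,x\rangle)_+$ if its label is $+1$.

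> **Algorithm 1 (Band Fitting).** Input: a classifier $y$, a penalty $\lambda\in(0,\infty]$, a size $n$.
>
> - Label $n$ samples by $y$. Let $\hat m$ be the mean of the positive ones minus the mean of the negative ones.
> - Label $n$ new samples by $y$. Maximize $t-s-\lambda\cdot(\text{average loss})$ subject to $\langle v,\hat m\rangle=1$. For $\lambda=\infty$, every loss must be zero.
> - Return the band $\{s<\langle v,x\rangle<t\}$ and the classifier $\mathrm{sign}(\langle v,x\rangle-(s+t)/2)$.

### 2.2 Analysis

Call the output *$\rho$-close* if some positive multiple of $(v,s,t)$ satisfies $\|v-e_1\|+|s-a|+|t-b|\le\rho$. The next two lemmas are proved in Section 5.2.

**Lemma 2 (Band Fitting).** *Let $\rho\le\epsilon/4$ and let $y$ have error $\eta$. The output is $\rho$-close*

- *(a) with probability $0.998$ in the product case, if $\lambda=\infty$, $n=\tilde O(d/\epsilon^2+dw/(\epsilon\rho))$ and $\eta\le10^{-3}/n$;*
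- *(b) with probability $1-\xi$ in general, if $\lambda=\epsilon^{-9}/\rho$, $n=\mathrm{poly}(d/(\epsilon\rho\xi))$ and $\eta\le\epsilon^{24}\rho^2$.*

**Lemma 3 (From Parameters to TV Distance).** *If the output is $\rho$-close and $\rho\le\epsilon/4$, its classifier has error at most $e^{1-\epsilon/(4\rho)}/\epsilon$. If also $\rho\le c\delta w/\ln(1/(\epsilon\delta))$, its band solves the learning problem.*

## 3 Product Case: Affine Product Distribution with $\epsilon$-Margin

The data is now an affine image of a vector $Z$ with independent coordinates $Z_1\sim\hat q$ and $Z_2,\dots,Z_d\sim q$.

### 3.1 Algorithm

To estimate the cumulant tensor of order $j$, take $j$ samples and form
$$W=\sum_{l=1}^j\omega^lY^{(l)},\qquad\omega=e^{2\pi i/j}.$$
An *estimate* $\hat T$ is the real part of the average of $W^{\otimes j}/j$ over $n$ independent copies of $W$. It is unchanged by translating the data. Put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$.

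> **Algorithm 2 (Cumulant Search).** Input: a largest order $j^*$ and a batch size $n$. Every estimate uses new samples.
>
> - (Isotropize) Let $\hat\Sigma$ be an estimate of order 2. Replace each later sample $x$ by $Y=\hat\Sigma^{-1/2}x$.
> - For $j=3,\dots,j^*$:
>   - (Project) Let $\Pi$ project onto the top $d$ left singular vectors of an estimate, unfolded as a $d^{j_1}\times d^{j_2}$ matrix.
>   - (Large component) Draw $d^C$ tensors $H=(\Pi G)\otimes G'$, where $G,G'$ are standard Gaussian tensors of orders $j_1$ and $j_2-2$. Take $G'=1$ if $j_2=2$. For each $H$, let $v$ be the eigenvector of $\hat T(H,\cdot,\cdot)$ with the largest absolute eigenvalue. Repeat $C\log n$ times the update $v\leftarrow\hat T(v,\dots,v,\cdot)$ followed by normalization. Each round uses a new estimate, shared by all $H$. The final vectors are candidates.
>   - (Small component) Unfold two estimates as $d^{j-1}\times d$ matrices, and put $\hat B_i=(\Pi\otimes I)\hat T_i$. The bottom eigenvector of the symmetric part of $\hat B_1^\top\hat B_2$ is a candidate.
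> - (Widest gap) Project $n$ new samples onto each candidate. Over all candidates, find the longest empty interval with at least $\epsilon n/2$ points on each side. Return the classifier that cuts at its midpoint.

### 3.2 Analysis

Let $\psi\ge1$ satisfy $\|Z_i\|_{L^k}\le\psi k$ for all $i$ and all $k\ge1$. Section 5.1 shows that we may take
$$\psi\le C\ell\epsilon^{-1/3}\ \text{ always},\qquad\psi\le C\ell\ \text{ if }p\le1/2.\tag{1}$$
The next two lemmas are proved in Section 5.4. Each holds with probability $0.999$.

**Lemma 4 (A Good Candidate).** *Let $3\le j\le j^*\le j_0$, $\theta\le1/10$ and*
$$n=\tilde O\Big(\frac{\psi^{2j}}{\min(\Gamma_j,1)^2}\Big(d^{\lceil j/2\rceil}+\frac d{\theta^2}\Big)\Big).$$
*Then every candidate $v$ has $\mathrm{Var}\langle v,Y\rangle\le2$. Some candidate satisfies $\pm\langle v,Y\rangle=\langle v',Z\rangle+\mathrm{const}$ with $\|v'-e_1\|\le2\theta$.*

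**Lemma 5 (Widest Gap).** *Suppose that the conclusion of Lemma 4 holds with $\theta\le cp/(\ell\log n)$, and that $n\ge d/\epsilon^4$. Then the returned classifier has error at most $C\ell\log n/(n\epsilon^{3/2})$.*

**Proof of Theorem 1.** Run Algorithm 2 with $n=\tilde O(N)$, and with $j^*=4$, $6$ or $j_0$ in cases (a), (b), (c) respectively. Set $\theta=cp/(\ell\log n)$.

If $p\le p_0$, Lemma 1(a) and (1) show that Lemma 4 needs $\tilde O(d^2/\epsilon^2+d/\epsilon^4)$ samples. If $p>p_0$, then $1/\theta=\tilde O(1)$, and Lemma 1(b,c) gives an order $j\le j^*$ with $\Gamma_j\ge c$. Lemma 4 then needs $\tilde O(d^{\lceil j^*/2\rceil}\epsilon^{-2j^*/3})$ samples, which is $\tilde O(d^3/\epsilon^4)$ for $j^*=6$.

So Lemma 5 applies in every case. It gives a classifier whose error is below $\epsilon^{5/2}/d$ by any desired polylogarithmic factor. By Lemma 2(a), one run of Algorithm 1 on $\tilde O(d/\epsilon^2)$ points is then $\rho_1$-close, with $\rho_1=\epsilon/(C\ln(d/(\epsilon\delta)))$. By Lemma 3, its classifier has error at most $(\epsilon\delta/d)^{10}$.

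Run Algorithm 1 again with this classifier and $\rho=\min(\epsilon/4,\,c\delta w/\ln(1/(\epsilon\delta)))$. This takes $\tilde O(d/\epsilon^2+d/(\epsilon\delta))$ samples, a bound that does not involve the unknown $w$. Lemma 3 completes the proof. The time is polynomial because $j^*$ is bounded. ∎

## 4 General Case: Logconcave Distribution with $\epsilon$-Margin

### 4.1 Algorithm

Hats denote empirical quantities.

> **Algorithm 3 (Flattest Polynomial).** Input: a degree $k$.
>
> - Draw $(kd)^{Ck}$ samples, with covariance $\hat\Sigma$. Among nonconstant polynomials $f$ of degree at most $k$, minimize $\hat{\mathbb E}[\nabla f^\top\hat\Sigma\nabla f]/\widehat{\mathrm{Var}}f$. This is a generalized eigenvalue problem.
> - Start with the classifier $\mathrm{sign}(f-\hat{\mathbb E}f)$ and $\rho=\epsilon^2$. Run Algorithm 1 with $\lambda=\epsilon^{-9}/\rho$, adopt its classifier, and halve $\rho$. Do this $C\ln(1/(\epsilon\delta))$ times, and return the last band.

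### 4.2 Analysis

We use the following result of Bizeul, Klartag and Lehec, which builds on a criterion of Song and Zhang. See also [BK26]. Only Theorem 2 depends on it.

**Theorem 4 (KLS; [BKL26, Theorem 1.1]).** *Every logconcave probability measure $\nu$ on $\mathbb R^d$ and every locally Lipschitz $f\in L^2(\nu)$ satisfy $\mathrm{Var}_\nu f\le C\|\mathrm{Cov}\,\nu\|_{op}\,\mathbb E_\nu\|\nabla f\|^2$.*

Write $R(f)=\mathbb E_P\|\nabla f\|^2/\mathrm{Var}_Pf$. The next lemma is proved in Section 5.5.

**Lemma 6 (A Flat Polynomial).** *For either value of $k$ in Theorem 2, some polynomial $g$ of degree at most $k$ has $R(g)\le\epsilon^{34}$.*

**Proof of Theorem 2.** Under any logconcave measure, polynomials of degree at most $k$ satisfy $\|f\|_4\le(Ck)^k\|f\|_2$ [CW01, Theorem 7]. Applying this to $P_\pm$ gives $\mathbb E_Pf^4\le(Ck)^{4k}(\mathbb E_Pf^2)^2/\epsilon$.

Take an orthonormal basis of these polynomials in $L^2(P)$. With $n$ samples, its empirical Gram matrix has expected squared Frobenius error at most $(d+1)^{2k}(Ck)^{4k}/(\epsilon n)$. Since $k\ge1/\epsilon$, with probability $0.999$ all $f,g$ of degree at most $k$ satisfy
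$$|\hat{\mathbb E}fg-\mathbb E_Pfg|\le\tfrac\epsilon2\|f\|_2\|g\|_2.\tag{2}$$
So variances and mean squared gradients are estimated within a factor 2. By (3) below, $c\epsilon^2I\preceq\hat\Sigma\preceq C\ell^2I$. Lemma 6 now shows that the minimizer has $R(f)\le\epsilon^{31}$.

Normalize $f$ to have mean 0 and variance 1 under $P$, and let $f_\pm=\mathbb E_{P_\pm}f$. By Theorem 4 and (3),
$$\zeta:=\pi_-\mathrm{Var}_{P_-}f+\pi_+\mathrm{Var}_{P_+}f\le C\ell^2\epsilon^{31}.$$
We have $\pi_-f_-+\pi_+f_+=0$ and $\pi_-\pi_+(f_+-f_-)^2=1-\zeta$. Hence $f_-$ and $f_+$ have opposite signs, and $|f_\pm|\ge\epsilon$. Also $|\hat{\mathbb E}f|\le\epsilon/2$ by (2). By Chebyshev's inequality, the first classifier has error at most $4\zeta/\epsilon^2\le\epsilon^{28}$.

This is the hypothesis of Lemma 2(b) for $\rho=\epsilon^2$. For every $\rho\le\epsilon^2$ we have $e^{1-\epsilon/(4\rho)}/\epsilon\le\epsilon^{24}(\rho/2)^2$. So by Lemma 3, each round supplies the hypothesis of the next. Take $\xi$ to be $10^{-3}$ divided by the number of rounds. The last band solves the problem by Lemma 3. ∎

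## 5 Proofs

### 5.1 Preliminaries

Marginals and restrictions to convex sets preserve logconcavity. Let $X$ have an isotropic logconcave density $f$ on $\mathbb R$, with distribution function $F$. Facts (F1)–(F3) are standard; see [LV07, Section 5].

- **(F1)** $f\le1$ everywhere, $f\ge1/16$ on $[-1/9,1/9]$, and $1/e\le F(0)\le1-1/e$.
- **(F2)** $\Pr(|X|>t)\le e^{1-t}$. Since $1-F$ is logconcave, also $\Pr(X>b+t\mid X>b)\le e^{2-t}$ for $b,t\ge0$.
- **(F3)** $f\ge c\min(F,1-F)$.
- **(F4)** [CS10, Proposition 2] If logconcave densities on $\mathbb R$ converge weakly to a law that is not a point mass, the limit has a logconcave density. The convergence holds almost everywhere and in $L^1(e^{c'|x|}dx)$ for some $c'>0$.

By (F1) and (F2), $b-a\ge p$ and $|a|,|b|\le1+\ell$. Conditioned on any event of $\mu$-mass at least $\epsilon^2$, a unit linear functional has $L^k$ norm at most $Ck\ell$. Under $P$, its density is at most $1/w$. Therefore
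$$\|m_\pm\|\le C\ell,\qquad\mathrm{Cov}\,P_\pm\preceq C\ell^2I,\qquad\tfrac{w^2}{12}I\preceq\mathrm{Cov}\,P\preceq C\ell^2I.\tag{3}$$

In the product case, these bounds give $\|Z_1\|_k\le Ck\ell/w$. Also, on each side $Z_1$ is logconcave with second moment at most $1/\pi_\pm\le w/\epsilon$. This gives $\|Z_1\|_k\le Ck\sqrt{w/\epsilon}$. Since $\min(1/w,\sqrt{w/\epsilon})\le\epsilon^{-1/3}$, we obtain (1).

### 5.2 Recovering the Band from a Classifier

Let $m=m_+-m_-$. Its first coordinate satisfies $m_1\ge b-a$. Since the density of $x_1$ is at most 1, we also have
$$m_1\ge\mathbb E_\mu[x_1\mid x_1\ge a]-\mathbb E_\mu[x_1\mid x_1\le a]\ge1/2.$$
Set $r=1$ in the product case and $r=\epsilon$ in general. Call $\hat m$ *accurate* if $\|\hat m-m\|\le cr/\ell$.

The objective of Algorithm 1 is positively homogeneous. So for accurate $\hat m$ we may rescale its constraint to $\langle v,\hat m\rangle=\hat m_1$, which the true triple $(e_1,a,b)$ satisfies.

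**Lemma 7 (Rigidity).** *Let $\hat m$ be accurate and $\rho\le\epsilon$. Suppose $\langle v,\hat m\rangle=\hat m_1$ and $\|v-e_1\|+|s-a|+|t-b|=\rho$. Put $\rho'=cr\rho/\ell^2$. Then one of the following holds:*

- *(i) $t-s\le b-a-\rho'$;*
- *(ii) the points outside $S$ whose loss under the true label is at least $\rho'/2$ have $\mu$-mass at least $c\epsilon r^2\rho'$.*

**Proof.** Let $x^a$ be the point where the segment $[m_-,m_+]$ meets $\{x_1=a\}$, and let $x^b=x^a+(b-a)\hat m/\hat m_1$. Then $x^b$ lies on $\{x_1=b\}$, within $C\ell\|\hat m-m\|$ of the segment. Write $v=v_1e_1+\tau u'$, where $\tau\ge0$ and $u'\perp e_1$ is a unit vector.

Let $g$ be the density of $(x_1,\langle u',x\rangle)$ under $\mu$. We claim that $g\ge c\epsilon r$ on the rectangles with half-sides $c_1\epsilon$ and $2c_1r$ centered at the images of $x^a$ and $x^b$, for a small constant $c_1$.

In the product case the two coordinates are independent, and the segment lies on the first axis. The claim then follows from (F1) and (F3).

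In general, a halfspace that meets the segment contains $m_-$ or $m_+$, so it has $\mu$-mass at least $\epsilon/e$ by (F1). By (F1) again, every halfplane containing a point $z$ of the rectangles has mass at least $\epsilon/4$. The set $\{g>g(z)\}$ is convex and misses $z$. So $g\le g(z)$ on some open halfplane with $z$ on its boundary. Splitting this halfplane at radius $L$ gives $\epsilon/4\le\pi L^2g(z)+2/L^2$. Taking $L^2=16/\epsilon$ proves the claim.

Now let $\alpha=\langle v,x^a\rangle-s$ and $\beta=t-\langle v,x^b\rangle$. The constraint on $v$ gives
$$\alpha+\beta=(t-s)-(b-a),\qquad|v_1-1|\le C\ell\tau.$$
Since $\|x^a\|,\|x^b\|\le C\ell$, it follows that $\rho\le C\ell^2(\tau+|\alpha|+|\beta|)$.

Suppose (i) fails, so $\alpha+\beta>-\rho'$. If both $\alpha+c_1r\tau$ and $\beta+c_1r\tau$ were below $\rho'$, we would get $|\alpha|,|\beta|\le2\rho'$ and $2c_1r\tau\le3\rho'$. This contradicts the bound on $\rho$ when the constant in $\rho'$ is small.

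So assume $\alpha+c_1r\tau\ge\rho'$; the other case is symmetric. Since $|v_1|\le2$, the loss is at least $\rho'/2$ whenever
$$a-\rho'/4\le x_1\le a,\qquad c_1r\le\langle u',x-x^a\rangle\le2c_1r.$$
By the claim, this set has mass at least $c\epsilon r^2\rho'$. ∎

**Proof of Lemma 2.** Cauchy–Schwarz bounds the bias caused by wrong labels, and Bernstein's inequality bounds the sampling error in each coordinate. Together they give
$$\|\hat m-m\|\le C\ell\sqrt\eta/\epsilon+\tilde O\big(\sqrt{d/(\epsilon n)}\big).$$
So $\hat m$ is accurate in both cases. The objective is concave. It therefore suffices to show that every triple at distance exactly $\rho$ from the true one is infeasible or has a smaller objective value.

(a) With probability $0.999$, all labels in the program are correct, so the true triple is feasible. The sets on which a triple has positive loss form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem, the sample meets every such set of $P$-mass at least $c\epsilon\rho'/w$. So a triple is infeasible in case (ii) of Lemma 7, and has a smaller objective in case (i).

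(b) Here $\rho'\ge\epsilon^2\rho$. Consider first the population objective with true labels. In case (i), it lies at least $\epsilon^2\rho$ below its value at the true triple. In case (ii), the width gains at most $\rho$, while the penalty is at least $\lambda\epsilon^8\rho^2\ge2\rho$. So the same conclusion holds.

Under either label, the losses of the two triples at $x$ differ by at most $|\langle v-e_1,x\rangle|+\rho$. Hence wrong labels change the expected difference by at most $C\rho\ell\sqrt\eta$. By symmetrization, the contraction principle and Markov's inequality, sampling changes it by at most $C\rho\ell\sqrt{d/n}/\xi$, uniformly over the triples. After multiplication by $\lambda$, these two errors total less than $\epsilon^2\rho$. ∎

**Proof of Lemma 3.** A point outside $S$ is misclassified only if $|\langle v-e_1,x\rangle|\ge\epsilon/4$, so (F2) gives the first claim.

For any $L>0$, a point of $S\triangle\tilde S$ either has $|\langle v-e_1,x\rangle|>\rho L$, or has $x_1$ within $\rho(L+1)$ of $a$ or $b$. Taking $L=\ln(1/\rho)$ gives $\mu(S\triangle\tilde S)\le C\rho\ln(1/\rho)$. The TV distance is at most $\mu(S\triangle\tilde S)/w$. By (3), the angle in the isotropic position of $P$ is at most $C\ell\rho/w$. ∎

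### 5.3 The Cumulant Gap

All three parts of Lemma 1 are proved by contradiction along a sequence of instances, passing to subsequences freely. Let $\tilde m$ be the mean of $\tilde q$, and let $(a',b')$ be the image of $(a,b)$ under standardization.

**Proof of (a).** Suppose $p\to0$ and $\Gamma_3,\Gamma_4=o(p)$. Let $B$ be $q$ conditioned on $(a,b)$, with mean $\nu$ and standard deviation $\tau$. Put $M=1+|\nu|$.

By (F1) applied to $B$, the density $q$ lies between $p/(16\tau)$ and $p/\tau$ on $[\nu-\tau/9,\nu+\tau/9]$. So the concave function $\ln q$ has slope at most $C/\tau$ in absolute value at $\nu$. Therefore $1/16\le q(0)\le(p/\tau)e^{C|\nu|/\tau}$. Since $p\to0$, this forces
$$\tau=o(1+|\nu|).\tag{4}$$

The mean and variance of $\tilde q$ tend to 0 and 1, and its third and fourth cumulants are $o(p)$. Also $|\kappa_j(B)|\le C\tau^j$ for $j=2,3,4$. Write $K$ for cumulant generating functions, and let $D=K_B-K_{\tilde q}$. The first four derivatives of $D$ at 0 are
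$$\nu+o(1),\qquad-1+o(M^2),\qquad o(M^3),\qquad o(M^4).$$

Since $q=(1-p)\tilde q+pB$, we have $K_q-K_{\tilde q}=\ln(1+p(e^D-1))$. The function $e^{\nu t-t^2/2}$ generates the Hermite polynomials $He_j(\nu)$. Differentiating at 0 therefore gives
$$\kappa_j(q)-\kappa_j(\tilde q)=p\big(He_j(\nu)+o(M^j)\big),\qquad j=3,4.$$
The left side is $o(p)$. Hence $\nu^3-3\nu=o(M^3)$ and $\nu^4-6\nu^2+3=o(M^4)$. The first relation makes $\nu$ bounded. A limit point of $\nu$ is then a common root of the two polynomials, and they have none. ∎

**Proof of (c).** We first show $b'-a'\ge c$. If $w\ge1/e$, then $\sigma^2\le1/w\le e$. Otherwise $a<0<b$ by (F1), and (F2) gives $\sigma\le C(1+b-a)$. Since $b-a\ge p_0$, in both cases $b'-a'=(b-a)/\sigma\ge c$.

If (c) fails for every $j_0$ and $c$, there is a sequence along which every cumulant of $\hat q$ of order at least 3 tends to 0. Then $\hat q$ converges weakly to the standard Gaussian density $\varphi$. Its gap has length at least $c$, so the gap must escape to infinity. By reflection, assume $a'\to+\infty$.

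The function $f(z)=\sigma q(\tilde m+\sigma z)/w$ is logconcave on all of $\mathbb R$, and it equals $\hat q$ to the left of $a'$. By (F4) applied to that piece, $f\to\varphi$ almost everywhere. Convergence at two positive points, together with logconcavity, gives $f(z)\le Ce^{-cz}$ for all large $z$, uniformly far along the sequence. Hence $p/w=\int_{a'}^{b'}f\to0$, contradicting $p>p_0$. ∎

**Proof of (b).** We use the following *sign rule*. Let $f$ be a density whose moments of orders 1, 3 and 5 vanish. Suppose that, for $z>0$, the difference $f(z)-f(-z)$ is nonpositive on an interval $(s,t)$ and nonnegative elsewhere. Then $f$ is even. Indeed, multiply the difference by $z(z^2-s^2)(z^2-t^2)$, or by $z(s^2-z^2)$ if $t=\infty$. The product is nonnegative and has integral zero.

Suppose $\Gamma_3,\dots,\Gamma_6\to0$. The sixth moments are bounded, so $\hat q$ converges weakly to a law $Q$ whose first five moments are $0,1,0,3,0$.

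*Case 1: $w\to0$.* Then $a<0<b$, so both sides have monotone densities. The argument for (4) applies to each side. With (F2), it shows that their standard deviations are $o(b-a)$.

If $b'-a'$ stays bounded, $Q$ is supported on two points. Its first three moments then force its fourth moment to be 1.

If $b'-a'\to\infty$, the weight of one side tends to 0, because $\hat q$ has variance 1. By (F4), $Q$ then has a density that is monotone on its support. By the sign rule, after a reflection if needed, this density is even. So it is uniform, with fourth moment $9/5$. Both alternatives are contradictions.

*Case 2: $w$ is bounded below.* By (F4) we may pass to a limit instance, allowing infinite $a$ or $b$. In it, $q$ is symmetric with fourth moment 3, we have $0<p<1$, and $\hat q=Q$.

Suppose $\tilde m=0$. Then the band is symmetric up to a null set, and $\sigma>1$. By logconcavity, $q(\sigma z)/q(z)$ is nonincreasing for $z>0$. So on $(0,\infty)$ the difference $\hat q-q$ is negative, then nonnegative, then nonpositive. Some nonzero combination of $1,z^2,z^4$ has the same signs. But $\hat q-q$ is orthogonal to $1,z^2,z^4$. Hence $\hat q=q$, which is false near 0.

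Otherwise assume $\tilde m<0$, so that $\int_a^bxq(x)\,dx>0$. For $z>0$ we have $q(\tilde m+z)\ge q(\tilde m-z)$. So $\tilde q(\tilde m+z)-\tilde q(\tilde m-z)$ is nonnegative unless $\tilde m+z\in(a,b)$, where it is nonpositive. By the sign rule, $\tilde q$ is symmetric about $\tilde m$.

If both sides have positive mass, this forces $a+b=2\tilde m<0$, contradicting $\int_a^bxq>0$. If only one side does, then $q$ has a bounded support $[-L,L]$, and $\tilde q$ is supported on $[-L,a]$ with $a<L$. The two symmetries give $q(x)=q(x+L-a)$ for $-L<x<a$. Since $\ln q$ is concave, $q$ must be uniform. This contradicts its fourth moment being 3. ∎

### 5.4 Affine Product Distribution with $\epsilon$-Margin

Fix $j\le j_0$. Let $\lambda_i=\kappa_j(Z_i)$, $\Gamma=\Gamma_j$ and $T=\sum_i\lambda_ie_i^{\otimes j}$. Every matrix unfolding of $T$ has operator norm $\Gamma$.

**Lemma 8 (Estimation).** *For $n$ as in Lemma 4, there is $E=\tilde O(\psi^j/(\min(\Gamma,1)\sqrt n))$ with the following properties. After a rotation, $Y=AZ+\mathrm{const}$ with $\|A-I\|\le E\sqrt d$. Further, let $1\le s<j$, and unfold tensors as $d^s\times d^{j-s}$ matrices. Let $F_1,F_2$ be matrices with at most $D$ columns, $d\le D\le n$, that are independent of the samples in $\hat T$. Then*
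$$\|F_1^\top(\hat T-T)F_2\|\le\Gamma E\sqrt D\,\|F_1\|\|F_2\|.$$
*Each statement fails with probability at most $n^{-C}$, for any chosen constant $C$.*

**Proof.** First suppose $Y=Z$. The $t$-th cumulant of $W_i$ is $\kappa_t(Z_i)\sum_l\omega^{lt}$. So $\mathbb EW_i^t=0$ for $1\le t<j$, and $\mathbb EW_i^j=j\lambda_i$. The coordinates of $W$ are independent, hence $\mathbb E\hat T=T$.

Let $f$ be a homogeneous polynomial of degree $s<j$, with coefficient vector $\mathbf f$. We claim that
$$\|f(W)\|_k\le C(k^2\psi)^s\|\mathbf f\|\qquad(k\ge2).$$
Group the monomials by their last variable:
$$f=\sum_i\sum_{t=1}^sW_i^t\,f_{i,t}(W_1,\dots,W_{i-1}).$$
The inner sums $\Delta_i$ are martingale differences. The inequalities of Burkholder and Minkowski give $\|f\|_k\le Ck(\sum_i\|\Delta_i\|_k^2)^{1/2}$. Since $\|W_i^t\|_k\le C(k\psi)^t$, independence and induction on $s$ prove the claim.

Normalize $\|F_1\|=\|F_2\|=1$. Put $x=F_1^\top W^{\otimes s}$, $y=F_2^\top W^{\otimes(j-s)}$ and $X=xy^\top$. The claim bounds all moments of every unit linear functional of $x$ and of $y$. By Cauchy–Schwarz, $\mathbb EXX^*$ and $\mathbb EX^*X$ have norm at most $CD\psi^{2j}$, and $\|X\|$ has $L^k$ norm at most $CD(k^2\psi)^j$. Truncate $X$ at norm $\tilde O(D\psi^j)$, which changes its mean negligibly. The matrix Bernstein inequality [Tro12] then bounds the error of the average by $\tilde O(\psi^j\sqrt{D/n})$.

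The same bound for order 2 shows that, after a rotation, $\|A-I\|\le\tilde O(\psi^2\sqrt{d/n})$. The estimate for $Y$ is $A^{\otimes j}$ applied to the estimate for $Z$. Absorb the factors $A$ into $F_1$ and $F_2$. This leaves a bias of at most $C\Gamma\|A-I\|$, which is within the stated bound. ∎

**Proof of Lemma 4.** Let $c_0$ be a small constant. By the choice of $n$, we have $E\sqrt d\le c_0\theta$, and $Ed^{j_2/2}$ is below $c_0$ by any desired polylogarithmic factor. In particular $\|A-I\|\le c_0\theta$, which gives the variance bound. It remains to find a candidate within angle $\theta$ of $\pm e_1$.

In the projection step, Lemma 8 with $D=d^{j_2}$ gives $\|\hat T-T\|\le c_0\Gamma$. The unfolding of $T$ has rank at most $d$, so $\|(I-\Pi)T\|\le2c_0\Gamma$. Hence
$$\|(I-\Pi)e_i^{\otimes j_1}\|\le4c_0\quad\text{whenever }|\lambda_i|\ge\Gamma/2.\tag{5}$$

*Case 1: $|\lambda_1|\ge\Gamma/2$.* We have $T(H,\cdot,\cdot)=\mathrm{diag}(\lambda_ig_ig_i')$, where $g_i=\langle G,\Pi e_i^{\otimes j_1}\rangle$ and $g_i'$ is the $i$-th diagonal entry of $G'$.

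By (5), $\mathrm{Var}\,g_1\ge1/2$. For $i\ge2$ we can write $g_i=\rho_ig_1+h_i$, where $|\rho_i|\le8c_0$ and the $h_i$ are Gaussians of variance at most 1, jointly independent of $g_1$. Let $L=\sqrt{2\ln(4d)}$, and consider the three independent events
$$\max_i|h_i|\le L,\qquad|g_1|\ge8L,\qquad|g_1'|=\max_i|g_i'|\ge1/2.$$
They hold together with probability at least $d^{-O(1)}$, so they occur in some trial.

In that trial $|g_i|\le|g_1|/4$ for $i\ge2$. So the first diagonal entry of $T(H,\cdot,\cdot)$ exceeds all others in absolute value by at least $\Gamma$. Every trial has $\|H\|=\tilde O(d^{(j_2-1)/2})$. Lemma 8 with $F_1:z\mapsto H\otimes z$ and $F_2=I$ bounds the error in $\hat T(H,\cdot,\cdot)$ by $c_0\Gamma$. By the Davis–Kahan theorem, the starting vector makes an angle with $\pm e_1$ whose tangent $\phi$ is at most $1/10$.

An exact update maps $v$ to $\sum_i\lambda_iv_i^{j-1}e_i$. Lemma 8 bounds the error of the estimated update by $c_0\theta\Gamma$. So the new tangent is at most $4\phi^2+\theta/4\le\phi/2+\theta/4$. After $C\log n$ rounds it is at most $\theta$.

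*Case 2: $|\lambda_1|<\Gamma/2$.* Then $|\lambda_i|=\Gamma$ for every $i\ge2$. Let $B=(\Pi\otimes I)T$. Since $j_2\ge2$, its columns are orthogonal:
$$B^\top B=\mathrm{diag}\big(\lambda_i^2\|\Pi e_i^{\otimes j_1}\|^2\big).$$
The first entry is at most $\Gamma^2/4$. By (5), the others are at least $3\Gamma^2/4$.

The range of $\Pi\otimes I$ has dimension $d^{j_2}$, so Lemma 8 gives $\|\hat B_2\|\le2\Gamma$. Now
$$\hat B_1^\top\hat B_2-B^\top B=(\hat T_1-T)^\top\hat B_2+B^\top(\hat T_2-T).$$
Lemma 8 applies to both terms with $D=d$, so their sum has norm at most $3c_0\theta\Gamma^2$. By Davis–Kahan, the bottom eigenvector is within angle $\theta$ of $\pm e_1$. ∎

**Proof of Lemma 5.** The gap in $Z_1$ has length $\gamma=(b-a)/\sigma\ge cp/\ell$. For the good candidate, the coordinates $Z_2,\dots,Z_d$ move each of the $n$ projections by at most $C\theta\log n\le\gamma/8$, by (F2). Each side of the band receives at least $\epsilon n/2$ points. So the selected interval $J$ has length at least $\gamma/4$.

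There are $\mathrm{poly}(d)$ candidates, all independent of this sample. By the VC bounds for intervals, $J$ has $P$-mass at most $\beta=C\log n/n$, and each side of $J$ has mass at least $\epsilon/4$.

The projection of $P_\pm$ is logconcave with variance at most $2/\epsilon$. Let $\alpha_\pm$ be the smaller of its masses to the left and to the right of $J$. By (F3), $P_\pm(J)\ge c\gamma\sqrt\epsilon\,\alpha_\pm$. So, outside a set of $P$-mass
$$\beta+\frac{C\beta}{\gamma\sqrt\epsilon}\le\frac{C\ell\log n}{n\epsilon^{3/2}}<\frac\epsilon4,$$
each class lies on a single side of $J$. The two classes lie on different sides, because each side has mass at least $\epsilon/4$. ∎

### 5.5 A Flat Polynomial

For $m\ge3$ a power of 3, let $D_m(s)=\sin(m\arcsin s)/(ms)$. Up to sign, this is the $m$-th Chebyshev polynomial divided by $ms$, so it is a polynomial of degree $m-1$. It satisfies:

1. $|D_m(s)|\le\min(1,1/(m|s|))$ for $|s|\le1$;
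2. $|D_m(s)|\le(2|s|)^m$ for $|s|\ge1$;
3. $D_m(s)\ge1-m^2s^2$ for $|ms|\le1$;
4. $|D_m(s)|\le1-\min(m^2s^2,1)/20$ for $|s|\le1$.

The first three are elementary. For $|ms|\ge2$, the fourth follows from the first. For $|ms|\le2$, put $\vartheta=(m/3)\arcsin|s|$, which lies in $[m|s|/3,\pi/3]$. Then use the triple-angle identity $D_m=D_{m/3}\cdot(1-\frac43\sin^2\vartheta)$, with $D_1=1$, together with $\sin\vartheta\ge2\vartheta/\pi$.

**Proof of Lemma 6.** Let $z=x_1-(a+b)/2$, so $|z|\ge\epsilon/2$ on the support of $P$. We construct a polynomial $G\ge0$ with $G\ge1/2$ on $[-\epsilon^2,\epsilon^2]$ and $\mathbb E_PG(z)^2\le\epsilon^{40}$. Its antiderivative $g$ is nondecreasing and rises by at least $\epsilon^2$ across the band. Hence $\mathrm{Var}_Pg\ge\pi_-\pi_+\epsilon^4\ge\epsilon^6$, and $R(g)\le\epsilon^{34}$.

*General tails.* With $J=\lceil C\ell/\epsilon^2\rceil$, take
$$G(z)=\prod_{i=1}^JD_{3^i}\Big(\frac z{40\cdot3^i}\Big)^2.$$
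Its degree is at most $3^{J+1}$. Property 3 gives the lower bound near 0.

Let $|z|\ge\epsilon/2$ and $y=|z|/40$. If $3^i\ge y$, property 4 bounds the $i$-th factor, before squaring, by $1-c\epsilon^2$. Otherwise property 2 bounds it by $(1-c\epsilon^2)(4y/3^i)^{3^i}$. Using $\ln x\le\sqrt x$,
$$\sum_{3^i<y}3^i\ln(4y/3^i)\le2\sum_{3^i<y}\sqrt{3^iy}\le5y.$$
Hence $G(z)^2\le e^{-4cJ\epsilon^2}e^{|z|/2}$. By (F2), $\mathbb E_Pe^{|z|/2}\le C/\epsilon^2$, which gives the required bound.

*Subgaussian tails.* Let $J=\lceil C\ell\rceil$, let $m$ be the least power of 3 above $CK^2J/\epsilon^2$, and put $L=m\epsilon/4$. Take $G(z)=D_m(z/L)^{2J}$, of degree $O(K^2\ell^2/\epsilon^2)$. Property 3 again gives the lower bound near 0.

For $\epsilon/2\le|z|\le L$, property 1 gives $G^2\le2^{-4J}$. For $|z|>L$, use property 2, the subgaussian moment bound, and $|a|,|b|\le CK\sqrt\ell$:
$$\mathbb E_\mu\big[G^2;\,|z|>L\big]\le\big(CK\sqrt{mJ}/L\big)^{4mJ}\le2^{-4J}.$$
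Dividing by $w$ finishes the proof. ∎

### 5.6 Statistical Query Lower Bounds

**Proof of Theorem 3.** Let $A$ be an isotropic density on $\mathbb R$ with $\int A^2/\varphi\le C$, and let $A_j=\mathbb E_AHe_j/\sqrt{j!}$. Let $P_v$ have law $A$ along the unit vector $v$, and be independently standard Gaussian on $v^\perp$. Write $L_v$ for its density relative to $\mathcal N=N(0,I)$. The Hermite expansion gives
$$\mathbb E_{\mathcal N}(L_v-1)(L_{v'}-1)=\sum_{j\ge1}A_j^2\langle v,v'\rangle^j.\tag{6}$$
A random choice yields $M=\exp(\Omega(d^{2\beta}))$ unit vectors with pairwise inner products at most $d^{\beta-1/2}\le1/2$ in absolute value. Suppose that (6) is at most $1/(4n)$ for all distinct pairs among them.

Answer each query $f$ by $e_0=\mathbb E_{\mathcal N}f$ whenever this is valid. If it is invalid for $P_v$, put $e=\mathbb E_{P_v}f$ and $\Delta=|e-e_0|$. Then
$$\mathrm{Var}_{\mathcal N}f\le e_0(1-e_0)\le e(1-e)+\Delta\le2n\Delta^2.$$
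Suppose this happens for $Q$ of the vectors with the same sign of $e-e_0$. Cauchy–Schwarz applied to $f-e_0$ and $\sum(L_v-1)$ gives $Q^2/(2n)\le CQ+Q^2/(4n)$, so $Q=O(n)$.

Thus, with fewer than $cM/n$ queries, the Gaussian answers are valid for 90% of the vectors. The resulting output is within angle $1/10$ of at most one of them. So the algorithm succeeds with probability below $1/2$ on a random one. It remains to construct $A$.

(a) Let $A=\hat q$, where $q=\varphi$ and the band is symmetric with mass $\epsilon$. Then $A_1=A_2=A_3=0$. Since $1\le\sigma\le1+C\epsilon$, we have $\int|A-\varphi|e^{z^2/4}dz\le C\epsilon$. Cramér's inequality $|He_j(z)|\le C\sqrt{j!}\,e^{z^2/4}$ then gives $|A_j|\le C\epsilon$ for all $j\ge1$. So (6) is at most $C\epsilon^2d^{4\beta-2}\le1/(4n)$.

(b) Let $k=\lfloor c\epsilon^{-1/6}\rfloor$ and $\chi(z)=(1-z^2)_+^3$. On polynomials of degree at most $k$, define $\langle f,g\rangle=\int_{|z|\ge2\epsilon}\chi fg$. Nikolskii's inequality on $[-1,1]$ gives
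$$\|\chi f^2\|_\infty\le Ck^2\int\chi f^2\le Ck^2\big(\langle f,f\rangle+4\epsilon\|\chi f^2\|_\infty\big).$$
Since $\epsilon k^2$ is small, $\|\chi f^2\|_\infty\le Ck^2\langle f,f\rangle$. So the functional $f\mapsto\int_{|z|<2\epsilon}f\varphi$ has norm at most $C\epsilon k$.

Let $g$ represent this functional, and put $h=\chi g$. Then $h$ is twice continuously differentiable, and $\|h\|_\infty\le C\epsilon k^2$. Markov's inequality for polynomials gives $\|h'\|_\infty,\|h''\|_\infty\le C\epsilon k^6$. For small $c$, the function $\varphi+h$ is therefore positive and logconcave.

After normalization, $\varphi+h$ has Gaussian tails and gives mass at least $\epsilon$ to $(-2\epsilon,2\epsilon)$ and to both sides. Deleting this interval leaves $A=(\varphi+h)\mathbf 1_{|z|\ge2\epsilon}$. By the choice of $g$, this $A$ has the same moments of orders $0,\dots,k$ as $\varphi$. So (6) is at most $Cd^{-(1/2-\beta)k}\le1/(4n)$. ∎

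## 6 Discussion and Future Directions

Symmetry is not needed for fully polynomial unsupervised learning of a halfspace, and for a fixed margin logconcavity alone suffices. Three gaps remain.

- **Wide bands.** The constants in Lemma 1 come from compactness, and we have not computed them. We do not know whether cumulants of orders 3 and 4 always suffice, or whether the exponent of $d$ in Theorem 1(b,c) can be lowered to 2.
- **Dependence on the margin.** The first term of Theorem 1(a) nearly matches Theorem 3(a). The term $d/\epsilon^4$, which is larger when $d<\epsilon^{-2}$, has no matching lower bound.
- **Exponential tails.** For subgaussian marginals, the exponents in Theorems 2 and 3(b) are both polynomial in $1/\epsilon$. Is time $d^{\mathrm{poly}(1/\epsilon)}$ possible for every logconcave distribution?
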